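\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\title{Strong backward stability of two-level orthogonal Arnoldi procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order Krylov methods are commonly applied to systems with symmetric mass,
damping and stiffness matrices. We ask whether their output is exact for a nearby
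system of the same kind. For the two-level orthogonal Arnoldi procedure (TOAR) the
answer is no. On certain well-conditioned positive definite systems, errors of size
$\eps$ that the standard rounding model admits give the nested basis a symmetric
backward error of at least $c/\log^4(1/\eps)$ after $O(\log(1/\eps))$ steps.
We then construct a procedure, C-TOAR, whose basis and reduced model are exact for
nearby symmetric coefficients. It requires a definite shifted matrix that is not
numerically singular. All operations on long vectors use working precision, and the
projected problem uses higher precision. After $k$ steps with at most $t$ linear
solves each, every coefficient has relative backward error $O(kt^{3/2}\eps)$.
Conditioning and solver accuracy enter this bound only through $t$. For semidefinite
coefficients, one nonnegative expansion point and fixed scaling,
$O(kt\log(1/\eps))$ bits suffice for the projected problem. If that problem is
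treated exactly, the result also covers Hermitian polynomial, delay and parametric
models with several expansion points.

\medskip\noindent\emph{Keywords:} second-order Krylov subspace, TOAR, structured
backward error, strong stability, model order reduction.
\end{abstract}

\section{Introduction}

Large quadratic eigenvalue problems and second-order dynamical systems are often
treated by projection onto a second-order Krylov subspace \cite{soar,baisu}. A main
reason for preferring projection to linearization is that it keeps the mass, damping
and stiffness matrices $M,D,K$ symmetric and semidefinite. Passivity of the reduced
model, and the doubling of the number of matched moments when input and output
coincide, rest on this structure. A backward error analysis transfers the
exact-arithmetic theory to the computed model only if the perturbed system has the
structure too. Bunch \cite{bunch} calls this requirement \emph{strong stability}.

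The basis is usually computed by TOAR, which works with two matrices $A$ and $B$
derived from $M,D,K$ by a shift and an inversion. Lu, Su and Bai \cite{lsb} proved
TOAR backward stable for the linearization and asked whether its errors can be
attributed to $A$ and $B$. Meerbergen and P\'erez \cite{mp} proved mixed
forward--backward stability in terms of $A$ and $B$ when their norms are balanced.
Ravibabu \cite{ravi}, whose paper is our starting point, proposed a variant called
I-TOAR and stated a backward error bound for it. That bound contains a factor
depending on the computed basis, reported to be about $10^{11}$ in one example.
All three analyses regard $A$ and $B$ as explicitly given general matrices, whereas
both examples in \cite{ravi} are symmetric systems in which $A$ and $B$ involve a
linear solve. The symmetric variant of TOAR in \cite{cr} does exploit the structure,
but it relies on an indefinite inner product and can break down.

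Inexact solves have been studied separately. Schr\"oder and Taslaman \cite{st}
analyse shift-and-invert Arnoldi for a single matrix, including the Hermitian case,
in terms of the condition number of the Hessenberg matrix. Beattie, Gugercin and
Wyatt \cite{bgw} and Singh and Ahuja \cite{sa} show that certain inexact reduced
models are exact for a perturbed system. They need Galerkin conditions on the
residuals, and their bounds involve the smallest singular value of the matrix of
computed solutions.

This paper proves two results on strong stability. The first is negative
(Theorem~\ref{thm:lower}). In the standard rounding model, the symmetric backward
error of the nested TOAR basis admits no bound $C(n,k)\eps^\alpha$ with a fixed
$\alpha>0$, even for well-conditioned positive definite $M,D,K$. If only the last
subspace has to be reproduced, the error can still be as large as $c\sqrt\eps$. The
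unstructured backward error in these examples is at most $2\eps$, so no answer to
the question of \cite{lsb} can give strong stability.

The second result is a strongly stable procedure (Theorem~\ref{thm:main}). It assumes
that the numerical range of each shifted matrix stays away from zero, on the scale of
the rounding and solver errors. It uses working precision for vectors of length $n$
and exact arithmetic for the projected problem. No hypothesis is made on a computed
quantity. For semidefinite $M,D,K$ and one expansion point $\sigma\ge0$, the reduced
model matches $2k$ moments of a nearby positive definite system exactly
(Corollary~\ref{cor:mor}), and a precision proportional to the total number of solves
can replace exact arithmetic (Theorem~\ref{thm:bits}).

Section~2 fixes the notation and defines the symmetric backward error. Section~3
proves the lower bounds that motivate the new procedure. Section~4 describes the
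procedure, and Section~5 gives its backward error analysis. Section~6 applies it to
model order reduction, and Section~7 concludes.

\section{Second-order Krylov subspaces and TOAR}

Norms without a subscript are Euclidean or spectral norms, and $J$ denotes a matrix
with ones on the superdiagonal and zeros elsewhere. Let $P(s)=s^2M+sD+K$ have order
$n$, and let $P(\sigma)$ be nonsingular. The coefficients in
$P(s)^{-1}f=\sum_{j\ge0}x_j(s-\sigma)^j$ satisfy $x_{-1}=0$, $x_0=P(\sigma)^{-1}f$ and
\[
x_j=Ax_{j-1}+Bx_{j-2},\qquad A=-P(\sigma)^{-1}(2\sigma M+D),\quad B=-P(\sigma)^{-1}M .
\]
The $j$th second-order Krylov subspace is
$\cG_j(M,D,K,f)=\spn\{x_0,\dots,x_{j-1}\}$.

TOAR runs the Arnoldi process for
$\left[\begin{smallmatrix}A&B\\I&0\end{smallmatrix}\right]$ and stores its basis as
$\left[\begin{smallmatrix}QU_1\\QU_2\end{smallmatrix}\right]$, where $Q$ and
$\left[\begin{smallmatrix}U_1\\U_2\end{smallmatrix}\right]$ have orthonormal columns.
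We need only one of its properties \cite{lsb}. In exact arithmetic, for symmetric or
nonsymmetric data, the first $j$ columns of $Q$ span $\cG_j$ as long as
$\dim\cG_j=j$. Section~3 applies to every procedure with this property, including
the second-order Arnoldi procedure (SOAR) of \cite{soar}.

\begin{defn}
Let $M,D,K$ be real symmetric and let $Q\in\R^{n\times k}$. The \emph{symmetric
backward error} $\delta_{\rm all}(Q)$ is the infimum of the numbers $\delta$ with the
following property. There are real symmetric $M',D',K'$, a vector $f'$ and a matrix
$Q'$, each within $\delta$ of its unprimed counterpart in the Frobenius norm, such
that the first $j$ columns of $Q'$ span $\cG_j(M',D',K',f')$ for all $j\le k$.
Requiring this only for $j=k$ defines $\delta_{\rm last}(Q)$.
\end{defn}

Since $Q'\ne Q$ is allowed, lower bounds on these quantities also exclude mixed
forward--backward stability.

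\section{TOAR is not strongly stable}

We use a classical fact about indefinite inner products \cite{glr}. If $\Phi$ and
$\Psi$ are real symmetric, and $\Phi$ is nonsingular with unequal numbers of positive
and negative eigenvalues, then $\Phi^{-1}\Psi$ has a real eigenvalue. Indeed,
$\cos\varphi\,\Phi+\sin\varphi\,\Psi$ changes its inertia between $\varphi=0$ and
$\varphi=\pi$. The first lemma gives a Hessenberg matrix that is almost of this form
and whose eigenvalues are hard to move to the real axis.

\begin{lem}\label{lem:H}
Let $m\ge3$ be odd, $0<\eps\le(10m)^{-m}$ and $b=\eps^{1/m}/(4m)$. There are a real
unreduced upper Hessenberg matrix $H$ and a real symmetric matrix $\Theta$, both of
order $2m$, such that
\begin{enumerate}[(i)]
\item $\|H\|,\|\Theta\|,\|\Theta^{-1}\|\le2$, and $\Theta$ has $m+1$ positive eigenvalues;
\item $\Theta H-2\eps e_2e_1^T$ is symmetric;
\item no upper Hessenberg matrix within distance $b^2$ of $H$ has a real eigenvalue.
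\end{enumerate}
\end{lem}

\begin{proof}
Regard complex matrices of order $m$ as real matrices of order $2m$, by replacing
$x+\mathrm{i}y$ with $\left[\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right]$.
Let $C=J+\mathrm{i}(4m)^me_me_1^T$. Its eigenvalues $\mu_1,\dots,\mu_m$ are the roots
of $\mu^m=\mathrm{i}(4m)^m$, so $|\operatorname{Im}\mu_j|\ge4m\sin(\pi/2m)\ge4$. Its
eigenvectors are the values of $(1,\mu,\dots,\mu^{m-1})^T$ at these points. Let
column $j$ of $L_0$ be the divided difference of this vector at $\mu_1,\dots,\mu_j$.
Then $L_0$ is unit lower triangular, its $(l,j)$ entry has modulus at most
$\binom{l-1}{l-j}(4m)^{l-j}\le(4m^2)^{l-j}$, and Leibniz's rule gives
\[
C_0:=L_0^{-1}CL_0=\Omega+J,\qquad \Omega=\diag(\mu_1,\dots,\mu_m).
\]

As a real matrix, $C_0$ is block upper triangular with $2m$ distinct eigenvalues. We
make it unreduced Hessenberg by a similarity close to $I$. Put
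$\pi_j(\mu)=\prod_{l<j}(\mu-\mu_l)(\mu-\bar\mu_l)$. In the real invariant plane
belonging to $\mu_j,\bar\mu_j$, choose $v_j$ with
$\pi_j(C_0)v_j\in e_{2j-1}+\spn\{e_1,\dots,e_{2j-2}\}$. Let $v=\sum_j\gamma^jv_j$, and
form the matrix with columns
\[
\gamma^{-j}\pi_j(C_0)v,\quad \gamma^{-j}C_0\pi_j(C_0)v\qquad(j=1,\dots,m).
\]
Its $l$th column is a polynomial in $C_0$ of degree $l-1$ applied to $v$. As
$\gamma\to0$, the matrix tends to a nonsingular upper triangular one. Hence its unit
lower triangular LU factor $L_1$ tends to $I$, and $C_1=L_1^{-1}C_0L_1$ is unreduced
Hessenberg. Fix $\gamma$, depending only on $m$, so that $\|L_1-I\|_F\le1/9$ and
$\|C_1-C_0\|\le1$.

Let $\Lambda=\diag(b,\dots,b^m)$ and let $\Theta_0$ be the reversal matrix of order
$m$, both in real form. Set
\[
L=\Lambda L_0L_1\Lambda^{-1},\qquad
H=b\Lambda C_1\Lambda^{-1}=L^{-1}(J+\mathrm{i}\eps e_me_1^T)L,\qquad
\Theta=L^T\Theta_0L .
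\]
Since $4m^2b\le1/10$, both $\Lambda L_0\Lambda^{-1}$ and $\Lambda L_1\Lambda^{-1}$ are
within $1/9$ of $I$. This gives (i). The matrix $\Theta_0J$ is symmetric. The real
form of $\mathrm{i}\Theta_0e_me_1^T$ is $e_2e_1^T-e_1e_2^T$, which congruence with the
unit lower triangular matrix $L$ leaves unchanged. This gives (ii).

Finally, let $E$ be upper Hessenberg with $\|E\|\le b^2$. Summing over its block
diagonals gives $\|b^{-1}\Lambda^{-1}E\Lambda\|\le1/(1-b)<2$. Thus
$b^{-1}\Lambda^{-1}(H+E)\Lambda$ is at distance less than $4$ from the normal matrix
$\Omega$, and (iii) follows from the Bauer--Fike theorem.
\end{proof}

We next embed such a pair in a positive definite system. In the rest of this section
$\sigma=0$, $\lambda$ is a large absolute constant, and the constants in $O(\cdot)$
are absolute. Let $S_0,\Theta_1,E\in\R^{N\times N}$ have norms at most $3$, with $S_0$
unreduced upper Hessenberg and with $\Theta_1$ and $\Theta_1S_0-E$ symmetric. Identify
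$\R^N$ with $\R^N\times\{0\}\subset\R^{2N}$. Put $S=\lambda I+S_0$ and
\[
\bar D=\begin{bmatrix}S+S^T-\Theta_1&I\\I&2\lambda I\end{bmatrix},\qquad
\bar M=\begin{bmatrix}(S^T-\Theta_1)S&S^T\\S&\lambda^2I\end{bmatrix},\qquad
g=\bar De_1-Se_1 .
\]
Direct multiplication shows that
\begin{equation}\label{eq:solvent}
S^2v-\bar DSv+\bar Mv=0\qquad(v\in\R^N).
\end{equation}
Add one coordinate, with index $0$, and define
\begin{equation}\label{eq:system}
K=I,\qquad D=\begin{bmatrix}2\lambda&e_1^T\\e_1&\bar D\end{bmatrix},\qquad
\widehat M=\begin{bmatrix}\lambda^2&g^T\\g&\bar M\end{bmatrix},\qquad f=e_0 .
\end{equation}
Let $M$ be $\widehat M$ with $E$ added to the block $(S^T-\Theta_1)S$. Then $M$ is
symmetric. As $\lambda\to\infty$, $D/(2\lambda)$ and $M/\lambda^2$ tend to $I$
uniformly in the data. We fix $\lambda>10$ so that $D$ and $M$ are positive definite
with condition numbers at most $2$.

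\begin{lem}\label{lem:embed}
Let $Q=[e_0,\dots,e_N]$.
\begin{enumerate}[(i)]
\item The first $j$ columns of $Q$ span $\cG_j(\widehat M,D,K,f)$ for $j\le N+1$.
\item Suppose that $\delta_{\rm last}(Q)<\delta$ for the system $(M,D,K,f)$, with
$\delta$ below a small absolute constant. Then there are symmetric matrices
$\bar D'=\bar D+O(\delta)$ and $\bar M'=\bar M+\diag(E,0)+O(\delta)$, and a basis
$p_0,\dots,p_{N-1}$ of $\R^N$, such that the linear map defined by $S'p_{j-1}=-p_j$
$(1\le j<N)$ satisfies
\begin{equation}\label{eq:pinned}
S'^2v-\bar D'S'v+\bar M'v=0,\qquad \|S'v-Sv\|=O(\delta)\|v\|
\end{equation}
for all $v\in\spn\{p_0,\dots,p_{N-3}\}$.
\item If also $\delta_{\rm all}(Q)<\delta$, one can require
$\spn\{p_0,\dots,p_{j-1}\}=\spn\{e_1,\dots,e_j\}$ for all $j\le N$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider any system with $K=I$ and with $f$ a nonzero multiple of $e_0$. Partition it
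as in \eqref{eq:system}, and call the lower left blocks of the damping and mass
matrices $d$ and $g$. The lower block row of $P(s)x(s)=f$ gives
\[
x(s)=\xi(s)\begin{bmatrix}1\\-s\,p(s)\end{bmatrix},\qquad
p(s)=(I+s\bar D+s^2\bar M)^{-1}(d+sg)=\sum_jp_js^j,
\]
with a scalar function $\xi$ such that $\xi(0)\ne0$. Hence
$\cG_j=\spn\{e_0,p_0,\dots,p_{j-2}\}$. Moreover $p_0=d$, $p_1=g-\bar Dd$ and
$p_j+\bar Dp_{j-1}+\bar Mp_{j-2}=0$ for $j\ge2$. For the system \eqref{eq:system},
equation \eqref{eq:solvent} gives $p_j=(-S)^je_1$. This proves (i).

For (ii), take $M',D',K',f',Q'$ as in Definition~1. Congruence with a matrix $U$
replaces $f'$ by $U^Tf'$ and $\cG_j$ by $U^{-1}\cG_j$. We apply three congruences, each
within $O(\delta)$ of $I$ in the Frobenius norm. The first, with $I+(Q'-Q)Q^T$, makes
$Q'=Q$. The second, with the inverse of the upper triangular Cholesky factor of $K'$,
makes $K'=I$ and preserves every $\spn\{e_0,\dots,e_j\}$; for its size see
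\cite[Theorem~10.8]{higham}. Now $f'\in\cG_1\subset\range Q$, and a plane rotation
inside $\range Q$ makes $f'$ a multiple of $e_0$. Under the hypothesis of (iii) this
rotation is not needed.

The first paragraph, applied to the new system, gives the basis, the first relation
in \eqref{eq:pinned}, and (iii). The last $N$ rows of that relation read
$(I+O(\delta))S'v=(S+O(\delta))v$, which gives the second relation.
\end{proof}

\begin{thm}\label{thm:lower}
There are absolute constants $c>0$ and $m_0$ with the following property. In each case
below there are symmetric positive definite $M,D,K$, with norms of order one and
condition numbers at most $2$, a unit vector $f$, and a matrix $\widehat M$ with
$\|\widehat M-M\|\le2\eps$. If TOAR uses $\widehat M$ in every product with $M$ and makes
no other error, then its basis $Q\in\R^{n\times k}$ satisfies the stated bound.
\begin{enumerate}[(a)]
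\item For odd $m\ge m_0$ and $0<\eps\le(10m)^{-m}$: \ $k=2m+3$, $n=2k-1$ and
$\delta_{\rm all}(Q)\ge c\,\eps^{2/m}/m^2$.
\item For $0<\eps\le1$: \ $k=9$, $n=17$ and $\delta_{\rm last}(Q)\ge c\sqrt\eps$.
\end{enumerate}
\end{thm}

\begin{proof}
We use the system \eqref{eq:system}. By Lemma~\ref{lem:embed}(i), TOAR returns
$[e_0,\dots,e_N]$ up to signs.

(a) Take $H,\Theta,b$ from Lemma~\ref{lem:H}. Let $N=2m+2$, $E=2\eps e_2e_1^T$ and
\[
S_0=\begin{bmatrix}H&b^2\Theta^{-1}e_{2m}e_1^T\\
b^2e_1e_{2m}^T&\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]\end{bmatrix},
\qquad \Theta_1=\diag(\Theta,I_2).
\]
Suppose that $\delta_{\rm all}(Q)<\delta:=c_1b^2$, with a small constant $c_1$, and apply
Lemma~\ref{lem:embed}(ii) and (iii). Put $U=[e_1,\dots,e_{2m}]$ and $V=S'U$. The matrices
\[
\Phi=V^TV-U^T\bar M'U,\qquad \Psi=V^T\bar D'V-V^T\bar M'U-U^T\bar M'V
\]
are symmetric, and \eqref{eq:pinned} gives $\Psi=(V^TS'-U^T\bar M')V$. For $j<2m$ we have
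$Ve_j=Uh_j$ with $h_j$ supported in its first $j+1$ entries. Therefore
$\Psi e_j=\Phi h_j$, so $\Phi^{-1}\Psi$ is upper Hessenberg if it exists.

Replacing $S',\bar D',\bar M'$ by $S,\bar D,\bar M$ changes $\Phi$ and $\Psi$ by
$O(\delta+\eps)$. By \eqref{eq:solvent}, it turns them into the leading blocks of
$\Theta_1S$ and $\Theta_1S^2$. Thus
\[
\Phi=\Theta(\lambda I+H)+O(\delta+\eps),\qquad
\Psi=\Theta(\lambda I+H)^2+O(\delta+\eps+b^4).
\]
We have $\eps/b^2\le16m^2(10m)^{2-m}$ and $b\le1/(40m^2)$. For small $c_1$ and large $m_0$,
it follows that $\|\Phi-\lambda\Theta\|\le5<\lambda/2$, so $\Phi$ is nonsingular with the
inertia of $\Theta$. It also follows that $\|\Phi^{-1}\Psi-\lambda I-H\|\le b^2$. The
inertia forces $\Phi^{-1}\Psi$ to have a real eigenvalue, which contradicts
Lemma~\ref{lem:H}(iii).

(b) Let $N=8$, $Ce_j=e_{j+1}$ for $j<8$ and $Ce_8=-e_1$. Take $S_0=\sqrt\eps\,C$,
$\Theta_1=S_0+S_0^T$ and $E=S_0^2$. The leading block of $\bar D$ is then $2\lambda I$.
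Suppose that $\delta_{\rm last}(Q)<\delta$ with $\delta$ small, and put $S_0'=S'-\lambda I$.
On the five-dimensional space $\mathcal V=\spn\{p_0,\dots,p_4\}$, relation
\eqref{eq:pinned} reads
\[
\bar M'-\lambda\bar D'+\lambda^2I=(\bar D'-2\lambda I)S_0'-S_0'^2 .
\]
The matrix on the left is symmetric, and the estimate in \eqref{eq:pinned} applies to
both $v$ and $S_0'v$ for $v\in\mathcal V$. Hence
\[
\eps\,w^T\bigl(C^2-(C^2)^T\bigr)v=O(\delta\sqrt\eps+\delta^2)
\qquad\text{for unit }v,w\in\mathcal V .
\]
Since $C$ is orthogonal and $C^8=-I$, the matrix $(C^2-(C^2)^T)/\sqrt2$ is orthogonal. It
maps $\mathcal V$ onto a five-dimensional subspace of $\R^8$, which meets $\mathcal V$
nontrivially. So the left side attains the value $\sqrt2\,\eps$, and $\delta\ge c\sqrt\eps$.
\end{proof}

\begin{rem}
For small $\eps$, take the largest admissible $m$ in (a). Then $m\le\log(1/\eps)$ and
$\eps^{1/m}$ is at least a constant multiple of $1/m$. Hence
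$\delta_{\rm all}(Q)\ge c'/\log^4(1/\eps)$.

The errors in both parts are of the size that the usual normwise bound for a
matrix--vector product allows. Those in (a) are also admissible operation by operation.
Indeed, $M_{N+1,1}\ge\lambda-3$, so after a suitable rotation of coordinates $2$ and $N+1$
the matrices $\widehat M$ and $M$ differ only in two entries, each by a relative amount at
most $\eps$. Theorem~\ref{thm:lower} is a worst-case statement about the rounding model.
It does not describe typical behaviour.
\end{rem}

\section{Implementation of a strongly stable procedure}

In the examples above, TOAR produces a recurrence that no nearby symmetric system
satisfies. The new procedure prevents this by maintaining a symmetric reduced model
that satisfies the recurrence exactly at all times. We call it \emph{consistent} TOAR,
or C-TOAR.

We describe it for a more general problem. Let $\F$ be $\R$ or $\mathbb C$. Let
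$P_1,\dots,P_d\in\F^{n\times n}$ be Hermitian, $F\in\F^{n\times p}$ and
$C_0\in\F^{p\times k}$, and let $C_1,\dots,C_d\in\F^{k\times k}$ be upper triangular. We
want nested bases for the leading columns of the solution $X$ of
\begin{equation}\label{eq:sylv}
P_1XC_1+\dots+P_dXC_d=FC_0 .
\end{equation}
Such equations are a standard way to encode interpolation conditions \cite{gvv}. For
example, $X=[x_0,\dots,x_{k-1}]$ from Section~2 solves
\begin{equation}\label{eq:quad}
KX+DX\Sigma+MX\Sigma^2=fe_1^T,\qquad\Sigma=\sigma I+J .
\end{equation}
By moving scalar factors into the $C_i$, and by scaling the columns of \eqref{eq:sylv},
we arrange that
\[
\|[P_1,\dots,P_d,F]\|\le1,\qquad \|a_j\|=1,\quad\text{where }
a_j=(C_1(j,j),\dots,C_d(j,j))^T .
\]
Each coefficient may be given its own scale factor. The $j$th \emph{shifted matrix} is
$T_j=\sum_iC_i(j,j)P_i$, and $\|T_j\|\le1$.

\subsection{Matrices carried from one iteration to the next}

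Let $W\in\F^{n\times\rho}$ have orthonormal columns. The second level of the procedure
works in the coordinate space $\cE_\rho=\F^{\rho\times d}\times\F^p$, with the Euclidean
norm of all entries. For $z=([v_1,\dots,v_d],b)\in\cE_\rho$ define
\[
\cP_Wz=\sum_iP_iWv_i-Fb,\qquad \cR z=\sum_iR_iv_i-Gb .
\]
The Hermitian matrices $R_i\in\F^{\rho\times\rho}$ and the matrix $G\in\F^{\rho\times p}$
form the \emph{reduced model}. We view $\cP_W$ and $\cR$ as matrices, and note that
$\|\cP_W\|\le1$. By the \emph{rows} of $z$ we mean those of $[v_1,\dots,v_d]$. When $W$
gains a column, coordinate vectors are padded with zeros, so that
$\cE_\rho\subset\cE_{\rho+1}$.

In step $j$ we write $a=a_j$, $T=T_j$ and $Ey=(ya^T,0)$. The map $E$ is an isometry, and
\[
\cP_WE=TW,\qquad \cR E=R_a:=\sum_iC_i(j,j)R_i .
\]
Between steps we keep the basis $Q$, the reduced model, the reduced solution
$Y=[y_1,y_2,\dots]$, and a matrix $Z$ with orthonormal columns in the coordinate space. We
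write $\Pi=ZZ^*$. The columns of $Z$ will span the vectors
\[
\zeta_l=([YC_1e_l,\dots,YC_de_l],\,C_0e_l)
\]
formed so far. Column $l$ of \eqref{eq:sylv} holds for $X=QY$ exactly when
$\cP_Q\zeta_l=0$. Thus $Z$ is an orthonormal basis of the relations to be reproduced.

\subsection{The C-TOAR algorithm}

Let $\eps$ be the accuracy parameter of Section~5. The test ``$r$ is negligible'' must
succeed if $\|r\|<\eps$ and fail if $\|r\|>2\eps$. Starred lines act on vectors of length
$n$ and use working precision. The other lines involve only small matrices and are
performed exactly; Section~6 removes this idealization for \eqref{eq:quad}.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} (C-TOAR). Start with $Q,Z,Y,R_i,G$ empty. For $j=1,\dots,k$:
\begin{itemize}
\item[(a)] Put $h=\bigl(\bigl[\sum_{l<j}C_i(l,j)y_l\bigr]_{i=1}^d,\,C_0e_j\bigr)$ and
$u=(I-\Pi)(h-ER_a^{-1}\cR h)$. If $u=0$, go to (j). Otherwise put $z=u/\|u\|$ and $W=Q$.
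\item[(b)*] Compute $r\approx(I-WW^*)\cP_Wz$. If $r$ is negligible, replace it by any vector
with $\eps\le\|r\|\le2\eps$ and $\|W^*r\|\le\eps\|r\|$.
\item[(c)*] Solve $Tw\approx r$. Orthonormalize $w$ against $W$, and append the result $q$ to $W$.
\item[(d)*] Compute the row $\ell\approx q^*\cP_W$ and the number $\mu\approx q^*r$.
\item[(e)] Append the row $\ell(I-\Pi-zz^*)+\mu z^*$ to $\cR$. Complete the last column of
each $R_i$ by Hermitian symmetry.
\item[(f)] Put $y=-\mu R_a^{-1}e_{\rm last}$, \ $u=z+(I-\Pi)Ey$, \ $z'=u/\|u\|$ \ and \ $\alpha=z^*z'$.
\item[(g)*] Compute $r'\approx(I-WW^*)\bigl(\alpha r+\cP_W(z'-\alpha z)\bigr)$. Put $r=r'$ and
$z=z'$. If $r$ is not negligible, return to (c).
\item[(h)] Split $W=[Q,W_2]$. Write the rows of $z$ belonging to $W_2$ as $\beta ca^T$, with
$\|c\|=1$ and $\beta>0$, and replace them by the single row $\beta a^T$. With $U=\diag(I,c)$,
replace $R_i$ by $U^*R_iU$ and $G$ by $U^*G$. Append $z$ to $Z$.
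\item[(i)*] Append $q\approx W_2c$ to $Q$, and discard $W_2$.
\item[(j)] Put $y_j=-R_a^{-1}\cR h$.
\end{itemize}
\hrule\medskip

We call one execution of (c)--(g) a \emph{pass}. Expanding a Galerkin basis by a
preconditioned residual is familiar from the nonlinear Arnoldi method \cite{voss}. The
decisive line is (e). It corrects each computed row so that all earlier relations remain
exact, and it does so before the row is copied into a column.

\begin{lem}\label{lem:exact}
As long as the operations of Algorithm~1 are defined, $\cR Z=0$. After lines (a) and (f) we
have $\cR z=0$ and $Z^*z=0$. After step $j$, $\range Z=\spn\{\zeta_1,\dots,\zeta_j\}$ and
$\range Q=\spn\{Qy_1,\dots,Qy_j\}$.
\end{lem}

\begin{proof}
Assume $\cR Z=0$. In (a), $\cR u=\cR h-\cR h=0$. The row appended in (e) annihilates $Z$ and
maps $z$ to $\mu$. The new columns act only on padding zeros, and the correction does not
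alter the new diagonal entries. Hence, in (f), $\cR u=\mu e_{\rm last}+R_ay=0$.

Throughout the step, $z$ is a positive multiple of $(I-\Pi)(h+E\bar y)$ for some $\bar y$.
As $h$ and $Z$ vanish in the rows belonging to $W_2$, those rows of $z$ have the form used in
(h), and $\bar y\in\range U$. So (h) preserves the form of $z$ and the equations $\cR z=0$
and $\cR Z=0$. They imply $\cR(h+E\bar y)=0$, so after (h) we have $\bar y=y_j$ and
$h+E\bar y=\zeta_j$. The last entry of $y_j$ is nonzero because $\beta>0$. If instead $u=0$ in
(a), then $\zeta_j$ already lies in $\range Z$ and $Q$ is unchanged. Induction on $j$
completes the proof.
\end{proof}

With at most $t$ passes, a step needs at most $t$ solves, $O(t)$ products with each
coefficient, and $O(dtn(k+t))$ further operations on long vectors. The procedure stores
$k+t+O(d)$ vectors of length $n$.

\section{Backward error analysis}

The symbols $W$ and $Q$ denote the exactly orthonormal matrices that the stored data define.
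We assume the following of the starred lines.
\begin{enumerate}[(R1)]
\item In (c), $\|Tw-r\|\le\eps_s\|w\|$.
\item After (c), $\|(I-WW^*)w\|\le\eps\|w\|$. In (i), $\|q-W_2c\|\le\eps$.
\item In (d), $\|\ell-q^*\cP_W\|\le\eps$ and $|\mu-q^*r|\le\eps\|r\|$. The computed values of
$q^*P_iq$ are real.
\item The computed value $r'$ of $(I-WW^*)(\alpha r+\cP_Wv)$ has error at most
$\eps(|\alpha|\|r\|+\|v\|)$ and satisfies $\|W^*r'\|\le\eps\|r'\|$. Line (b) is the case
$\alpha=0$.
\end{enumerate}
Thus $\eps_s$ is the normwise backward error of the linear solver. Conditions (R2)--(R4) are
the standard bounds for matrix--vector products and Householder transformations
\cite[Chapters~3 and~19]{higham}. Barring underflow and overflow, they hold with $\eps$ equal
to the unit roundoff times a low-degree polynomial in the dimensions, if $W$ is stored through
reflectors and phases as in \cite{walker}. For (R4), apply the reflectors, set the leading
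entries to zero, and apply the reflectors in reverse order.

Suppose that
\begin{equation}\label{eq:coercive}
|x^*T_jx|\ge\|x\|^2/\kappa\qquad(x\in\F^n,\ 1\le j\le k).
\end{equation}
For definite $T_j$ this says that $\|T_j^{-1}\|\le\kappa$. Note that $\kappa\ge1$. For an
integer $t$ with $1\le t\le n-k$, put
\[
\tau=25\,t^{3/2}\eps,\qquad \eta=4k\tau,\qquad \xi=\eta+\eps_s,\qquad \theta=20\kappa\xi ,
\]
and assume that
\begin{equation}\label{eq:hyp}
\theta\le1/10,\qquad 5\kappa\theta^{\,t}<\eps .
\end{equation}

Let $\Delta=\cR-W^*\cP_W$ be the error in the reduced model, and let $\delta_l$ be its $l$th row
restricted to $\cE_l$. Appending further basis vectors does not change $\delta_l$. By Hermitian
symmetry, the remaining entries of $\Delta$ are conjugates of entries of the $\delta_l$. We will
prove by induction that, between steps,
\begin{equation}\label{eq:ind}
\|(I-QQ^*)\cP_QZe_l\|\le\tau\quad\text{and}\quad\|\delta_l\|\le2\sqrt k\,\tau
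\qquad\text{for all }l .
\end{equation}
Lemmas~\ref{lem:rows}--\ref{lem:stop} concern one step that starts with \eqref{eq:ind} and has
$u\ne0$ in (a). We write $\Delta_2$ for the rows of $\Delta$ belonging to $W_2$. The first lemma
shows that the errors of earlier steps affect $\Delta_2$ only on $\range Z$. Since the new
relation $z$ is orthogonal to $Z$, these errors are not passed on.

\begin{lem}\label{lem:rows}
The first $t$ passes, as far as they are executed, are well defined. After $s\le t$ passes,
\begin{gather}
g_s:=\|r-(I-WW^*)\cP_Wz\|\le(5+2s)\eps,\label{eq:gap}\\
\|\Delta_2(I-\Pi)\|_F\le12t^{3/2}\eps,\qquad \|\Delta_2\Pi\|_F\le\sqrt k\,\tau,\label{eq:D2}\\
\|\Delta\|_F\le\sqrt8\,k\tau\le\eta,\qquad\|\cP_W\Pi\|\le\eta .\label{eq:D}
\end{gather}
Every principal submatrix of $R_a$ has an inverse of norm at most $2\kappa$.
\end{lem}

\begin{proof}
We use induction on $s$. Line (b) gives $g_0\le\eps+4\eps$. Under \eqref{eq:gap} we have
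$\|r\|\le1+7t\eps\le\sqrt3$. The row appended in pass $s$ satisfies
\[
\delta_l(I-\Pi)=(\ell-q^*\cP_W)(I-\Pi-zz^*)+(\mu-q^*\cP_Wz)z^* .
\]
Since $q$ is orthogonal to the previous basis, the norm of this row is at most
$\eps+2\eps+g_{s-1}\le8t\eps$. The other entries of $\Delta_2$ couple two columns of $W_2$. They
and their conjugates lie in coordinates in which $Z$ vanishes. Hence
$\|\Delta_2(I-\Pi)\|_F\le\sqrt{2t}\cdot8t\eps\le12t^{3/2}\eps$. Also
$\Delta_2Z=-W_2^*\cP_QZ$, so \eqref{eq:ind} gives the rest of \eqref{eq:D2}.

In particular $\|\Delta_2\|_F\le2\sqrt k\,\tau$. As $Q$ has at most $k-1$ columns,
$\|\Delta\|_F^2\le2k(2\sqrt k\,\tau)^2$. Since $W^*\cP_WZ=-\Delta Z$, we obtain
$\|\cP_W\Pi\|^2\le8k^2\tau^2+k\tau^2\le\eta^2$. These bounds also hold for $s=0$. Now
$R_a=W^*TW+\Delta E$, so $|y^*R_ay|\ge(1/\kappa-\eta)\|y\|^2\ge\|y\|^2/(2\kappa)$. This proves
the claim on inverses.

Next, $u\neq0$ in (f). Otherwise its last row would vanish, so the last entry of $y$ would be
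zero. The other rows of $R_ay=-\mu e_{\rm last}$ would then give $y=0$ and $u=z$, a contradiction.
Finally, $|\alpha|^2+\|z'-\alpha z\|^2=1$, so (R4) gives
\[
g_s\le|\alpha|g_{s-1}+\eps\bigl(|\alpha|\|r\|+\|z'-\alpha z\|\bigr)\le g_{s-1}+2\eps .\qedhere
\]
\end{proof}

The true residual cannot be expected to fall below $O(\eps)$. As in conjugate gradient methods
\cite{greenbaum}, the updated residual $r$ can.

\begin{lem}\label{lem:contract}
In any of the first $t$ passes, let $\chi=\|T^{-1}r\|$, $\chi'=\|T^{-1}r'\|$ and $\nu=\|u\|$. Then
\[
\chi/2\le\|y\|\le2\chi,\qquad \nu\chi'\le\theta\chi .
\]
\end{lem}

\begin{proof}
Let $W$ be the extended basis and $x=T^{-1}r$. We have $\|r\|\le\chi$ and $\kappa\xi\le1/200$. By
(R1), $\|w-x\|\le\kappa\eps_s\|w\|$, so $\|w\|\le2\chi$. Put $\bar w=W^*w$. Conditions (R1)--(R4) give
\[
\|TW\bar w-r\|\le2\xi\chi,\qquad \|W^*r-\mu e_{\rm last}\|\le2\eps\chi .
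\]
Therefore
\[
R_a(y+\bar w)=(W^*r-\mu e_{\rm last})+W^*(TW\bar w-r)+\Delta E\bar w
\]
has norm at most $5\xi\chi$. It follows that
$\|Wy+x\|\le\|y+\bar w\|+\|W\bar w-x\|\le12\kappa\xi\chi$, which proves the bounds on $\|y\|$. The
vector $r^\circ=r+TWy$ thus satisfies
\[
\|T^{-1}r^\circ\|\le12\kappa\xi\chi,\qquad
\|W^*r^\circ\|=\|W^*r-\mu e_{\rm last}-\Delta Ey\|\le3\xi\chi .
\]

Put $\hat\alpha=\nu\alpha=1+z^*Ey$. Then $|\hat\alpha-1|\le2\chi$, $\|u-\hat\alpha z\|\le2\chi$ and
\[
\hat\alpha r+\cP_W(u-\hat\alpha z)=r^\circ-\cP_W\Pi Ey+(\hat\alpha-1)(r-\cP_Wz).
\]
Multiplication by $I-WW^*$ gives $\nu r'$, up to a rounding error of at most
$\eps((1+2\chi)\|r\|+2\chi)\le7\eps\chi\le\eta\chi$. After this multiplication, the first term on the
right differs from $r^\circ$ by at most $3\xi\chi$. The second has norm at most $2\eta\chi$ by
\eqref{eq:D}, and the third at most $14t\eps\chi\le\eta\chi$ by \eqref{eq:gap}. Hence
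$\|\nu r'-r^\circ\|\le7\xi\chi$ and $\nu\chi'\le19\kappa\xi\chi$.
\end{proof}

\begin{lem}\label{lem:stop}
The step reaches line (h) after at most $t$ passes, and $\beta\ge\eps/(32\kappa)\ge\eps^2$.
\end{lem}

\begin{proof}
Let $z_s,r_s,\chi_s$ be the values after $s\le t$ passes. Let $y^{(s)}$ and $\nu_s$ belong to pass
$s$, and put $N_s=\nu_1\cdots\nu_s$, with $N_0=1$. Then $N_s\chi_s\le\theta^s\chi_0$ and
\[
N_sz_s=z_0+(I-\Pi)E\bar y,\qquad
\bar y=\sum_{l=1}^sN_{l-1}y^{(l)}=\begin{bmatrix}\bar y_1\\\bar y_2\end{bmatrix},
\]
partitioned according to $[Q,W_2]$. Deleting the rows belonging to $W_2$ leaves
$\hat u=z_0+(I-\Pi)E\bar y_1$, with $\|\hat u\|\le N_s$. For the reduced model at the start of the
step, $\cR\hat u=R_a\bar y_1$ and $\|\cR\|\le1+\eta$. Hence
\[
\|\bar y_1\|\le3\kappa N_s,\qquad 1=\|z_0\|\le4\kappa N_s .
\]
Since $Q^*\cP_Qz_0=-\Delta z_0$ for that model, $\|r_0-\cP_Qz_0\|\le5\eps+\eta\le2\eta$. Also
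$\cP_Qz_0=\cP_Q\hat u-TQ\bar y_1+\cP_Q\Pi E\bar y_1$. Applying $T^{-1}$ gives
\[
\chi_0\le\kappa N_s+3\kappa N_s+3\kappa^2\eta N_s+2\kappa\eta
\le(4+11\kappa\eta)\kappa N_s\le5\kappa N_s .
\]
Thus $\|r_s\|\le\chi_s\le5\kappa\theta^s$. By \eqref{eq:hyp}, the loop stops at some $s\le t$.

Lemma~\ref{lem:contract} gives $\|y^{(1)}\|\ge\chi_0/2$ and
$\|N_{l-1}y^{(l)}\|\le2\theta^{l-1}\chi_0$. So $\chi_0/4\le\|\bar y\|\le3\chi_0$ and
$N_s\le1+3\chi_0$. The rows of $\cR$ belonging to $Q$ annihilate $z_0$, $z_s$ and $Z$, so the same
rows of $R_a\bar y$ vanish. This implies $\|\bar y_1\|\le3\kappa\|\bar y_2\|$. As $\chi_0\ge\eps$,
\[
\beta=\frac{\|\bar y_2\|}{N_s}\ge\frac{\chi_0}{16\kappa(1+3\chi_0)}\ge\frac{\eps}{32\kappa}.
\]
Finally, $32\kappa\eps\le1$ by \eqref{eq:hyp}.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
Let the data be scaled as in Section~4. Assume (R1)--(R4), \eqref{eq:coercive} and \eqref{eq:hyp},
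with $n\ge k+t$, and let the unstarred lines be exact. Then Algorithm~1 runs to completion with at
most $t$ solves per step. There are Hermitian matrices $\widetilde P_1,\dots,\widetilde P_d$ and a
matrix $\widetilde F$ over $\F$ such that
\[
\bigl\|[\widetilde P_1-P_1,\dots,\widetilde P_d-P_d,\widetilde F-F]\bigr\|_F<\eta=100\,k\,t^{3/2}\eps
\]
and the following statements hold exactly.
\begin{enumerate}[(i)]
\item The equation $\sum_i\widetilde P_i\widetilde XC_i=\widetilde FC_0$ has the unique solution
$\widetilde X=QY$. For every $j$, its first $j$ columns span the range of the basis held after step $j$.
\item The reduced model is the projection of the perturbed system: $R_i=Q^*\widetilde P_iQ$ and
$G=Q^*\widetilde F$.
\end{enumerate}
\end{thm}

\begin{proof}
We first complete the induction for \eqref{eq:ind}. These bounds make $R_a$ invertible in lines (a)
and (j), as in Lemma~\ref{lem:rows}. A step with $u=0$ in (a) changes nothing in \eqref{eq:ind}.
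Otherwise, consider the end of the last pass. There $\cR z=0$ and $\Pi z=0$, so
$W_2^*\cP_Wz=-\Delta_2(I-\Pi)z$. By the stopping test, \eqref{eq:gap} and \eqref{eq:D2},
\[
\|(I-QQ^*)\cP_Wz\|\le2\eps+(5+2t)\eps+12t^{3/2}\eps\le\tau-\eps .
\]
Line (h) expresses $z$ in the basis $[Q,W_2c]$, and
$\|\cP_{[Q,q]}-\cP_{[Q,W_2c]}\|\le\eps$ by (R2). This proves the first bound in \eqref{eq:ind} for
the new column of $Z$. For the old columns it persists, because $\range Q$ has grown. The new row
$\delta_l$ is within $2\eps$ of $c^*\Delta_2$ composed with an isometry. Its norm is therefore at
most $\sqrt k\,\tau+12t^{3/2}\eps+2\eps\le2\sqrt k\,\tau$. So \eqref{eq:ind} holds after every step.

After step $k$, let $S=(I-QQ^*)\cP_Q\Pi$, and write $Sz=\sum_iS_iv_i-S_0b$. By \eqref{eq:ind},
$\|S\|_F^2\le k\tau^2$ and $\|\Delta\|_F^2\le8k^2\tau^2$. We absorb the residual by a Hermitian
perturbation of the usual form \cite{stewart}:
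\[
\widetilde P_i=P_i+Q(R_i-Q^*P_iQ)Q^*-S_iQ^*-QS_i^*,\qquad
\widetilde F=F+Q(G-Q^*F)-S_0 .
\]
Since $Q^*S=0$, statement (ii) holds, and the squared Frobenius norm of the perturbation is at most
$\|\Delta\|_F^2+2\|S\|_F^2\le10k^2\tau^2<\eta^2$. For the perturbed data, $\cP_Q$ becomes
\[
\cP_Q+Q\Delta-S=Q\cR+(I-QQ^*)\cP_Q(I-\Pi).
\]
By Lemma~\ref{lem:exact}, this operator annihilates $\zeta_1,\dots,\zeta_k$. Hence $QY$ solves the
perturbed equation. The solution is unique, because each $T_j$ has moved by less than
$\eta<1/\kappa$. The claim on the leading columns also follows from Lemma~\ref{lem:exact}.
\end{proof}

\begin{rem}
The quantities $\kappa$ and $\eps_s$ affect the bound only through $t$. Suppose that
$\eps_s=O(k\eps)$. Then $t=2$ satisfies \eqref{eq:hyp} when $\kappa^3k^2\eps$ is below an absolute
constant. If $k\kappa\le\eps^{-1+\gamma}$ for a fixed $\gamma>0$, any fixed $t>2/\gamma$ does so for
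small $\eps$. Forming $Q$ explicitly and rounding $R_i$ and $G$ to working precision adds only the
corresponding small errors to the output.
\end{rem}

\begin{rem}
Take a model $\sum_i\phi_i(s)P_i$ with analytic scalar functions $\phi_i$, and put
$C_i=\phi_i(\Sigma)$ for a Jordan matrix $\Sigma$. Then \eqref{eq:sylv} describes Hermite
interpolation at the eigenvalues of $\Sigma$. This includes matrix polynomials of any degree and
delay systems. Diagonal $C_i$ give the snapshots of an affinely parametrized model.
Theorem~\ref{thm:main} applies to all of these under its stated hypotheses.
\end{rem}

\section{Application to model order reduction}

Consider the system $M\ddot x+D\dot x+Kx=fu$, where $M,D,K$ are nonzero, real symmetric and positive
semidefinite, and $f\ne0$. Let $\sigma\ge0$, and let $P(\sigma)$ be positive definite. Put
\[
(\omega_1,\omega_2,\omega_3)=(\|K\|,\|D\|,\|M\|),\qquad
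\omega=(\omega_1^2+\sigma^2\omega_2^2+\sigma^4\omega_3^2)^{1/2}.
\]
Equation \eqref{eq:quad} takes the form \eqref{eq:sylv} with
\[
(P_1,P_2,P_3,F)=\frac13\Bigl(\frac K{\omega_1},\frac D{\omega_2},\frac M{\omega_3},\frac f{\|f\|}\Bigr),
\qquad C_i=\frac{\omega_i}{\omega}\Sigma^{i-1},\qquad C_0=\frac{\|f\|}{\omega}e_1^T .
\]
Every shifted matrix equals $P(\sigma)/(3\omega)$, so one factorization serves all solves. Condition
\eqref{eq:coercive} holds with $\kappa=6\|P(\sigma)\|\|P(\sigma)^{-1}\|$. Mass and damping matrices
are often singular. To keep them semidefinite, we run Algorithm~1 on the matrices $P_i+\eta I$, while
still using the solver for $P(\sigma)/(3\omega)$, whose backward error we call $\eps_s$.

\begin{cor}\label{cor:mor}
In this setting assume (R2)--(R4) and $n\ge k+t$, and assume \eqref{eq:hyp} with $\eps_s+2\eta$ in
place of $\eps_s$. Then $Q$ has $k$ columns. There are real symmetric positive definite
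$\widetilde M,\widetilde D,\widetilde K$ and a vector $\tilde f$ with
\[
\max\Bigl\{\frac{\|\widetilde M-M\|}{\|M\|},\frac{\|\widetilde D-D\|}{\|D\|},
\frac{\|\widetilde K-K\|}{\|K\|},\frac{\|\tilde f-f\|}{\|f\|}\Bigr\}\le600\,k\,t^{3/2}\eps
\]
such that the first $j$ columns of $Q$ span $\cG_j(\widetilde M,\widetilde D,\widetilde K,\tilde f)$
for all $j\le k$. After the scaling is undone, the reduced model is the projection of this system
onto $\range Q$. It matches the first $2k$ Taylor coefficients of
$\tilde f^T(s^2\widetilde M+s\widetilde D+\widetilde K)^{-1}\tilde f$ at $\sigma$.
\end{cor}

\begin{proof}
Adding $\eta I$ preserves $\|[P_1,P_2,P_3,F]\|\le1$. It adds to $T$ a nonnegative multiple of $I$ of
size at most $2\eta$. So \eqref{eq:coercive} persists, and (R1) holds with $\eps_s+2\eta$.
Theorem~\ref{thm:main} gives matrices $\widetilde P_i$ at distance less than $\eta$ from
$P_i+\eta I$. They are positive definite and within $2\eta$ of $P_i$, which gives the stated bound.

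The case $u=0$ never occurs in line (a). For $j=1$ this is clear. For $j>1$, the last row of $h$ is a
nonzero multiple of $(0,\omega_2,2\sigma\omega_3)$. The last row of $u$ differs from it by a multiple
of $(\omega_1,\sigma\omega_2,\sigma^2\omega_3)$, so it is not zero. Hence $Q$ has $k$ columns.

The last claim follows by the standard argument \cite{baisu}. Let $\widetilde P(s)$ be the perturbed
polynomial, let $\tilde x(s)=\widetilde P(s)^{-1}\tilde f$, and let $y(s)$ be the reduced solution.
By Theorem~\ref{thm:main}, $e(s)=\tilde x(s)-Qy(s)=O((s-\sigma)^k)$ and $Q^T\widetilde P(s)e(s)=0$.
By symmetry,
\[
\tilde f^Te(s)=\tilde x(s)^T\widetilde P(s)e(s)=e(s)^T\widetilde P(s)e(s)=O((s-\sigma)^{2k}).\qedhere
\]
\end{proof}

It remains to replace exact arithmetic in the unstarred lines by a finite precision.

\begin{thm}\label{thm:bits}
In the setting of Corollary~\ref{cor:mor}, let $\Gamma\ge2$ bound $\sigma$ and all ratios
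$\omega_i/\omega_l$, and let (R2)--(R4) hold with $\eps/2$ in place of $\eps$. Then the unstarred
lines can be carried out in floating point arithmetic with
\[
O\bigl(kt\log(\Gamma/\eps)\bigr)
\]
bits, using a number of operations polynomial in $k$ and $t$ and independent of $n$.
Corollary~\ref{cor:mor} remains true for the computed $Q$ and for a reduced model whose scaled
matrices $R_i,G$ are within $\eps^4$ of the stored ones.
\end{thm}

\begin{proof}
We first eliminate the possibly ill-conditioned matrix $Y$. Define
\[
\mathcal S([v_1,v_2,v_3],b)=\Bigl(\Bigl[0,\ \frac{\omega_2}{\omega_1}v_1,\
\sigma\frac{\omega_3}{\omega_1}v_1+\frac{\omega_3}{\omega_2}v_2\Bigr],0\Bigr).
\]
The vector $\zeta_l$ has $\omega v_1=\omega_1y_l$ and $\omega v_2=\omega_2(\sigma y_l+y_{l-1})$. So
$\mathcal S\zeta_l$ is the vector $h$ of step $l+1$, which equals $\zeta_{l+1}-Ey_{l+1}$. At the start
of step $j>1$, the last column $z_{\rm last}$ of $Z$ is a combination of $\zeta_1,\dots,\zeta_{j-1}$
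with a positive last coefficient. Hence $\mathcal Sz_{\rm last}$ is a positive multiple of $h$ modulo
$\range Z+\range E$. The map $h\mapsto u$ in line (a) annihilates that subspace. We may therefore use
$h=\mathcal Sz_{\rm last}$ and omit line (j), without changing $Q$, $Z$ or $\cR$. For $j=1$ we take
the single entry of $h$ to be $1$.

Next we bound the divisors of an exact run from below. The last row of the new $h$ is
$\beta(0,\omega_2,2\sigma\omega_3)/\omega$, with $\beta$ from the previous step. The vector
$(-\sigma\omega_2/\omega_1,1,0)$ is orthogonal to $a$, so its inner product with the last row of $u$
is $\beta\omega_2/\omega$. By Lemma~\ref{lem:stop}, $\beta\ge\eps^2$, and so
$\|u\|\ge\eps^2\Gamma^{-O(1)}$ in (a). In (f), all rows of $R_ay$ but the last vanish. Hence the last
row of $u$ has norm at least $\|y\|/(4\kappa)$, and $\|y\|\ge\chi/2\ge\eps/2$. Consequently
\begin{equation}\label{eq:div}
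\|u\|\ge\max\Bigl\{1-\|y\|,\frac{\|y\|}{4\kappa}\Bigr\}\ge\frac1{5\kappa},\qquad
\|z'-\alpha z\|\ge\frac{\|y\|}{4\kappa(1+\|y\|)}\ge\eps^2 .
\end{equation}

Each execution of an unstarred line consists of a bounded number of matrix sums, products, inversions
and normalizations. By \eqref{eq:hyp}, $\kappa$ and the dimensions of these matrices are at most
$1/\eps$. So all operands, inverses and reciprocal norms are bounded by $(\Gamma/\eps)^{O(1)}$. Let
$u_0$ be the unit roundoff used for these lines, with inverses applied by QR factorization. Then there
is $\Lambda=(\Gamma/\eps)^{O(1)}$ such that one line turns an input error $\delta$ into an output error
at most $\Lambda(\delta+u_0)$, whenever this number is below $1$.

Compare the computation with a shadow run. The shadow receives the same stored $W$, $r$, $\ell$ and
$\mu$, and performs the unstarred lines exactly. Suppose that the small quantities of the two runs have
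differed by at most $\eps^4$ so far. The vectors $z$ and $c$ have norm one, and
$\|z'-\alpha z\|\ge\eps^2$ by \eqref{eq:div}. So the next starred line satisfies (R1)--(R4), with the
full $\eps$, relative to the shadow quantities. The shadow is thus a valid run of Algorithm~1 up to that
point, and the bounds above apply to its next line. There are $O(kt)$ lines in all. Taking
$u_0=\eps^4(2\Lambda)^{-c_2kt}$, with a large constant $c_2$, keeps the difference below $\eps^4$
throughout. Corollary~\ref{cor:mor} now applies to the shadow run.
\end{proof}

\begin{rem}
A number of digits proportional to $k$ is also what TOAR would need. By Theorem~\ref{thm:lower}(a), a
guarantee $\delta_{\rm all}\le\delta$ in the standard model requires, as $\delta\to0$, at least
$(1+o(1))\frac{k-3}4\log_2(1/\delta)$ bits for the values of $k$ considered there. TOAR would need these
bits in its products with $M$. C-TOAR needs them only in computations whose size does not depend on $n$.
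\end{rem}

\section{Conclusion}

For second-order Krylov methods, backward stability and strong backward stability differ widely. A TOAR
basis can be exact for a nonsymmetric perturbation of size $\eps$, while every symmetric system with the
same nested subspaces is at distance at least $c/\log^4(1/\eps)$. Keeping a symmetric reduced model that
satisfies the recurrence exactly removes this gap. Under \eqref{eq:coercive} and \eqref{eq:hyp}, and with
higher precision on the projected problem, C-TOAR has a symmetric backward error $O(kt^{3/2}\eps)$ in each
original coefficient, including the errors of the linear solves.

The results are theoretical, and we report no numerical experiments. The backward perturbations are not
sparse in general. We have not treated indefinite shifted matrices, and the precision bound is proved only
for second-order systems with one expansion point. We do not know whether a fixed multiple of the working
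precision can suffice for the projected problem, or whether the lower bound $c\sqrt\eps$ for the last
subspace alone can be raised.

\begin{thebibliography}{99}
\bibitem{soar} Z. Bai and Y. Su, SOAR: a second-order Arnoldi method for the solution of the quadratic
eigenvalue problem, \emph{SIAM J. Matrix Anal. Appl.} 26 (2005), 640--659.
\bibitem{baisu} Z. Bai and Y. Su, Dimension reduction of large-scale second-order dynamical systems via a
second-order Arnoldi method, \emph{SIAM J. Sci. Comput.} 26 (2005), 1692--1709.
\bibitem{bgw} C. Beattie, S. Gugercin and S. Wyatt, Inexact solves in interpolatory model reduction,
\emph{Linear Algebra Appl.} 436 (2012); arXiv:1007.5213.
\bibitem{bunch} J. R. Bunch, The weak and strong stability of algorithms in numerical linear algebra,
\emph{Linear Algebra Appl.} 88/89 (1987), 49--66.
\bibitem{cr} C. Campos and J. E. Roman, Restarted Q-Arnoldi-type methods exploiting symmetry in quadratic
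eigenvalue problems, \emph{BIT} 56 (2016), 1213--1236.
\bibitem{gvv} K. Gallivan, A. Vandendorpe and P. Van Dooren, Sylvester equations and projection-based model
reduction, \emph{J. Comput. Appl. Math.} 162 (2004), 213--229.
\bibitem{glr} I. Gohberg, P. Lancaster and L. Rodman, \emph{Indefinite Linear Algebra and Applications},
Birkh\"auser, 2005.
\bibitem{greenbaum} A. Greenbaum, Estimating the attainable accuracy of recursively computed residual
methods, \emph{SIAM J. Matrix Anal. Appl.} 18 (1997), 535--551.
\bibitem{higham} N. J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.
\bibitem{lsb} D. Lu, Y. Su and Z. Bai, Stability analysis of the two-level orthogonal Arnoldi procedure,
\emph{SIAM J. Matrix Anal. Appl.} 37 (2016), 195--214.
\bibitem{mp} K. Meerbergen and J. P\'erez, Mixed forward--backward stability of the two-level orthogonal
Arnoldi method for quadratic problems, \emph{Linear Algebra Appl.} 553 (2018); arXiv:1707.00930.
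\bibitem{ravi} M. Ravibabu, Stability analysis of improved two-level orthogonal Arnoldi procedure,
arXiv:1902.01766 (2019).
\bibitem{st} C. Schr\"oder and L. Taslaman, Backward error analysis of the shift-and-invert Arnoldi
algorithm, \emph{Numer. Math.} 133 (2016), 819--843.
\bibitem{sa} N. P. Singh and K. Ahuja, Stability analysis of inexact solves in moment matching based model
reduction, arXiv:1803.09283 (2018).
\bibitem{stewart} G. W. Stewart, Backward error bounds for approximate Krylov subspaces,
\emph{Linear Algebra Appl.} 340 (2002), 81--86.
\bibitem{voss} H. Voss, An Arnoldi method for nonlinear eigenvalue problems, \emph{BIT} 44 (2004), 387--401.
\bibitem{walker} H. F. Walker, Implementation of the GMRES method using Householder transformations,
\emph{SIAM J. Sci. Statist. Comput.} 9 (1988), 152--163.
\end{thebibliography}

\end{document}
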